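# Model-Free Reinforcement Learning Attains Horizon-Free Regret: A Large-Margin Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

When returns are normalized, a tabular Markov decision process can be learned from a number of episodes that grows only polylogarithmically with the horizon $H$. The known algorithms with this guarantee store a transition model or the transitions themselves, while the known model-free bounds are polynomial in $H$. We close this gap for terminating MDPs, which include all discounted MDPs. With $n$ states and $k$ actions, our algorithm stores $O(nk)$ numbers, does not know $H$, and has regret $\mathrm{poly}(n,k)\sqrt T\,\mathrm{polylog}(HT)$ over $T$ episodes.

The proof rests on two ideas. (i) An update with clipped probability ratios changes every occupancy by a bounded factor, whatever the horizon. Clipped updates can therefore follow the central path of an interior-point method. (ii) Following the hinge loss view of PPO-Clip, we drive these updates by binary labels with a constant margin, and each label comes from a comparison of two policies. Given exact labels, the method finds an $\varepsilon$-optimal policy of a discounted MDP in $O\big(n^2k^2\log\frac{nk}{(1-\gamma)\varepsilon}\big)$ single-action updates.

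## 1 Introduction

Long horizons are often regarded as the main difficulty that separates reinforcement learning from bandit problems. Jiang and Agarwal [1] asked whether this difficulty persists when returns are normalized and cost is measured in episodes. It does not. Wang et al. [2] obtained polylogarithmic dependence on the horizon, Zhang et al. [3] combined it with nearly optimal regret, and later work removed the horizon altogether [4, 5]. Related guarantees hold for stochastic shortest paths [6]. As is customary, we call a bound *horizon-free* if it is at most polylogarithmic in the horizon. All of these algorithms keep an estimated transition kernel or a collection of transitions.

*Model-free* algorithms use asymptotically less memory than the kernel requires [7]. They have been studied for fixed horizons [8], discounted problems [9, 10], stochastic shortest paths [11] and generative models [12]. Their leading terms are often optimal, but their full bounds grow polynomially with the horizon or a proxy for it. Testing each deterministic policy in turn is both model-free and horizon-free, but takes exponentially many episodes. To our knowledge, the following question has remained open: *Can a model-free algorithm be horizon-free and polynomial in the numbers of states and actions?*

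We show that it can, for discounted MDPs and more generally for MDPs in which every policy terminates. There are two obstacles. (i) *The usual planning iterations are too slow.* Without a model, each iteration needs fresh data. Value iteration and policy mirror descent contract at the rate $\gamma$ [13, 14]. When $\gamma$ is close to one, Howard's policy iteration can take exponentially many steps [15, 16], even with deterministic transitions [17]. (ii) *Advantages are too small to estimate directly.* An advantage of order $1/H$ can account for a constant loss in value, even at a state that the current policy visits about once per episode.

Our starting point is the work of Huang et al. [18]. They read PPO-Clip [19] as large-margin classification, with the sign of the advantage as the label, and they minimize the resulting hinge loss by exponentiated updates. We develop this idea in two directions.

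- We show that clipping the policy ratios also clips the occupancy ratios, with no dependence on $H$. If the labels are computed for a reward with an inverse-occupancy bonus, each update raises a logarithmic barrier potential by a fixed amount. The absence of positive labels certifies both near-optimality and coverage of the state space.
- A label does not require the value of the advantage. It is enough to double the weight of one action and compare the resulting policy with the current one. The variance of this comparison does not depend on $H$.

**Our Contributions.**

- We give an online algorithm with $O(nk)$ memory whose sample complexity and regret are horizon-free, with the optimal exponents $\varepsilon^{-2}$ and $\sqrt T$. It needs no simulator and no exploratory initial distribution.
- We give a clipped policy optimization method whose iteration count is logarithmic in both $1/(1-\gamma)$ and $1/\varepsilon$, with no gap or mixing parameter.

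## 2 Preliminaries

**Terminating MDPs.** The state space $\mathcal S$ has $n$ elements, the action space $\mathcal A$ has $k\ge2$ elements, and $m=nk$. An episode starts at a state drawn from $\mu$. Playing $a$ at $s$ produces a reward in $[0,1]$ and either a next state or the end of the episode, with a joint law that depends only on $(s,a)$. We write $r(s,a)$ for the mean reward and $P(s'|s,a)$ for the transition probabilities, which sum to at most one. Policies are stationary and randomized unless stated otherwise, and $\pi_0$ is the uniform policy. The expected total reward from $s$ is $V^\pi(s)$.

**Assumption 1 (Horizon and Normalization).** For every policy $\pi$ and start state $s$, the expected number of steps is at most $H$, and $V^\pi(s)\le1$.

A discounted MDP takes this form, with $H=1/(1-\gamma)$, when its transitions are multiplied by $\gamma$ and its rewards by $1-\gamma$. Sparse rewards, such as a unit reward for reaching a goal, are also allowed.

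We use one standard fact [20, 21]. If all stationary policies have finite expected length, then for each reward function some deterministic stationary policy is optimal from every state, among all history-dependent policies.

**Occupancy Measures.** Let $\nu\ge0$ be a vector of start weights with total mass at most one. Let $P_\pi$ be the transition matrix of $\pi$, and set
$$G^\pi=(I-P_\pi)^{-1},\qquad d^\pi=\nu^\top G^\pi,\qquad x^\pi(s,a)=d^\pi(s)\pi(a|s),\qquad J_\nu(\pi)=\langle r,x^\pi\rangle .$$
Thus $x^\pi(s,a)$ is the expected number of visits to $(s,a)$. Write $J_\nu^*=\max_\pi J_\nu(\pi)$.

For any reward vector $g$, let $V_g^\pi$ be its value function, and let
$$A_g^\pi(s,a)=g(s,a)+\sum_{s'}P(s'|s,a)V_g^\pi(s')-V_g^\pi(s).$$
Then $\sum_a\pi(a|s)A^\pi_g(s,a)=0$, and the performance difference identity [22] reads
$$\langle g,x^{\pi'}-x^\pi\rangle=\langle A_g^\pi,x^{\pi'}\rangle. \tag{1}$$

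**Learning Protocol.** The learner knows $n$ and $k$, and can only run complete episodes from $\mu$. Its regret is $\sum_{t\le T}(J^*_\mu-J_t)$, where $J_t\in[0,1]$ is the value of the possibly history-dependent policy used in episode $t$. Following [7], a learner is model-free if it stores $o(n^2k)$ numbers.

**Notations.** Ratios of vectors and inequalities between vectors are entrywise. An unindexed sum runs over state-action pairs.

## 3 Reinterpreting Clipped Updates via Occupancy Measures

### 3.1 Connecting Policy Ratios and Occupancy Ratios

A *batch* $B$ is a set of state-action pairs with distinct states. *Promoting* $B$ at rate $\eta>0$ replaces $\pi$ by
$$\pi'(a|s)\propto\pi(a|s)\,(1+\eta)^{\mathbf 1[(s,a)\in B]}. \tag{2}$$
We count this as $|B|$ promotions. All ratios $\pi'/\pi$ lie in $[1-\eta,1+\eta]$. In the framework of [18], (2) is one step of entropic mirror descent from $\theta=\pi$, with step size $\log(1+\eta)$, on the hinge loss
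$$\sum_{(s,a)\in B}\pi(a|s)\max\Big\{0,\ \eta-\Big(\frac{\theta_{s,a}}{\pi(a|s)}-1\Big)\Big\}.$$

The likelihood ratio of a long trajectory under $\pi'$ and $\pi$ can be enormous. The occupancies are nevertheless close.

**Lemma 1 (Occupancy Ratios).** *Let $\pi'$ be given by (2), with $|B|=j$. Then:*

*(a) $(1+\eta)^{-j}x^\pi\le x^{\pi'}\le(1+\eta)^jx^\pi$.*

*(b) $x^{\pi'}(s,a)\ge(1+\eta)^{1-j}x^\pi(s,a)$ for $(s,a)\in B$.*

*(c) For every $g$, $\ \langle g,x^{\pi'}-x^\pi\rangle=\frac{\eta}{1+\eta}\sum_{(s,a)\in B}x^{\pi'}(s,a)A_g^\pi(s,a)$.*

Part (a) is a form of the classical entrywise perturbation bound for Markov chains [23]. It says that a clipped update stays in the region where the logarithmic barrier of the occupancy polytope is close to its linearization.

### 3.2 A Large-Margin Labeling Rule

Suppose that every state is reachable from $\nu$, so that $x^\pi>0$ whenever $\pi>0$. For $\tau\ge0$, define the potential, the augmented reward and the score by
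$$F_\tau(\pi)=\tau J_\nu(\pi)+\sum\log x^\pi(s,a),\qquad g=\tau r+\frac1{x^\pi},\qquad M^\pi_\tau(s,a)=x^\pi(s,a)A_g^\pi(s,a).$$

**Definition 1 (Valid Labels).** The label $+1$ is valid for $(s,a)$ if $M^\pi_\tau(s,a)\ge1/8$. The label $-1$ is valid if $M^\pi_\tau(s,a)\le1/2$.

Both labels are valid between the two thresholds. This margin will absorb all sampling errors.

## 4 Horizon-Free Policy Search

### 4.1 Label-Based Policy Search

Fix a maximum batch size $b\geq1$, and let $\eta=1/(32bm)$.

> **Algorithm 1.**
>
> $\mathrm{Center}(\pi,\tau)$:
> 1. Obtain a label for every pair, with respect to $(\pi,\tau)$.
> 2. If all labels are $-1$, return $\pi$.
> 3. Promote, at rate $\eta$, any nonempty batch of at most $b$ pairs labeled $+1$. Go to step 1.
>
> $\mathrm{Path}(R)$: Start with $\pi=\pi_0$. In phase $i=0,1,\dots,R$, replace $\pi$ by $\mathrm{Center}(\pi,2^im)$. Return $\pi$.

The current policy is determined by $m$ integers, which count how often each pair has been promoted.

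### 4.2 Online Policy Search

Fix $\varepsilon,\delta\in(0,1]$. Take $b=1$ and
$$\alpha=\frac{\varepsilon}{100mn},\qquad \xi=\frac{\alpha}{5m},\qquad \zeta=\frac\xi n,\qquad R=\lceil\log_2(2/\varepsilon)\rceil .$$

**Known States.** The learner keeps a set $\mathcal K\subseteq\mathcal S$ and one *roll-in policy* $\bar\pi$. Let $\mathcal M_{\mathcal K}$ be the MDP on $\mathcal K$ in which leaving $\mathcal K$ ends the episode. It satisfies Assumption 1. We denote its values by $J^{\mathcal K}$, with a start outside $\mathcal K$ contributing zero. In the real MDP, all policies act uniformly outside $\mathcal K$.

An *ordinary episode* of $\pi$ runs $\pi$ from $\mu$ and is recorded until it leaves $\mathcal K$.

A *restarted episode* of $\pi$ is an ordinary one with probability $1-|\mathcal K|\zeta$. Otherwise, the learner draws $s$ uniformly from $\mathcal K$ and runs episodes of $\bar\pi$ until one visits $s$. It switches to $\pi$ at that moment and records from there until the episode leaves $\mathcal K$. A restarted episode is thus an episode of $\mathcal M_{\mathcal K}$ with start weights
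$$\nu(s)=(1-|\mathcal K|\zeta)\mu(s)+\zeta,\qquad s\in\mathcal K. \tag{3}$$

The learner uses two kinds of statistical test. We number all tests consecutively and give the $c$-th one the error budget $\delta_c=\delta/(4c^2)$.

**Label Test.** To label $(s,a)$, let the *probe* $\pi^+$ be the result of promoting $\{(s,a)\}$ at rate $1$. One vote is obtained as follows.

1. Average the recorded returns of $N_1=\lceil(1024\tau)^2\rceil$ ordinary episodes of each of $\pi$ and $\pi^+$. Call the averages $\hat J$ and $\hat J^+$. If $\tau=0$, set both to zero.
2. Average the state visit counts of $N_2=\lceil(4096m)^2/\zeta\rceil$ restarted episodes of each policy. Call the averages $\hat d$ and $\hat d^+$.
3. Vote $+1$ if $\hat d>0$ on $\mathcal K$ and
$$\hat D:=\tau(\hat J^+-\hat J)+\sum_{u\in\mathcal K}\sum_{a'\in\mathcal A}\Big(\frac{\hat d^+(u)\,\pi^+(a'|u)}{\hat d(u)\,\pi(a'|u)}-1\Big)\ge\frac3{16}.$$
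Otherwise vote $-1$.

The label is the majority of $\lceil8\log(1/\delta_c)\rceil$ independent votes, with ties broken arbitrarily. The test *succeeds* if this label is valid for $(\mathcal M_{\mathcal K},\nu)$.

**Escape Test.** For $s\notin\mathcal K$, let $e^\pi(s)$ be the probability, from $\mu$, that $s$ is the first state visited outside $\mathcal K$. Run $\lceil3\alpha^{-1}\log(n/\delta_c)\rceil$ ordinary episodes, and *accept* each $s$ for which this event has frequency at least $2\alpha$. The test *succeeds* if it accepts every $s$ with $e^\pi(s)\ge4\alpha$ and no $s$ with $e^\pi(s)<\alpha$.

> **Algorithm 2.**
> 1. Set $\mathcal K=\emptyset$ and $\bar\pi=\pi_0$.
> 2. Compute $\pi=\mathrm{Center}(\pi_0,0)$ on $(\mathcal M_{\mathcal K},\nu)$, using label tests. If $\mathcal K=\emptyset$, take $\pi=\pi_0$.
> 3. Run the escape test on $\pi$. If some state is accepted, add one such state to $\mathcal K$, set $\bar\pi=\pi$, and go to step 2.
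> 4. Return $\hat\pi=\mathrm{Path}(R)$ on $(\mathcal M_{\mathcal K},\nu)$, using label tests.

Algorithm 2 stores the promotion counts of two policies, the set $\mathcal K$, $O(n)$ visit counters and $O(1)$ scalars. Its memory is $O(nk)$.

## 5 Main Results

### 5.1 Guarantees of Horizon-Free Policy Search

We begin with the case in which valid labels are supplied. Let
$$\Lambda=\log\max_{\pi,s,a}\frac{x^\pi(s,a)}{x^{\pi_0}(s,a)}.$$

**Theorem 1 (Iteration Complexity).** *Consider an MDP with at most $n$ states and $k$ actions that satisfies Assumption 1, with every state reachable from $\nu$. If all labels are valid, then $\mathrm{Path}(R)$ makes at most $512\,b\,m^2(1+\Lambda+2R)$ promotions and returns a policy with $J^*_\nu-J_\nu(\pi)\le2^{-R}$. Moreover,*
$$\Lambda\le\min\Big\{\log\frac{kH}{\min_s\nu(s)},\ n\log(kH)\Big\}.$$

For a discounted MDP with unscaled rewards in $[0,1]$, take $b=1$, uniform $\nu$, and the least $R$ with $2^{-R}\le(1-\gamma)\varepsilon/n$. Then $O\big(m^2\log\frac{m}{(1-\gamma)\varepsilon}\big)$ promotions give a policy that is $\varepsilon$-optimal at every state.

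Our main theorem concerns online learning.

**Theorem 2 (Model-Free, Horizon-Free Learning).** *Suppose that Assumption 1 holds. Let $\ell=\log(2mH/\varepsilon)$ and $\lambda=\log(2m\ell/\delta)$. With probability at least $1-\delta$, Algorithm 2 stops after*
$$O\Big(\frac{m^5\lambda}{\varepsilon^2}+\frac{n^3m^7\,\ell\,\lambda}{\varepsilon}\Big)$$
*episodes and returns a policy with $J_\mu(\hat\pi)\ge J^*_\mu-\varepsilon$.*

**Corollary 1 (Horizon-Free Regret).** *Given $T$, run Algorithm 2 with $\varepsilon=\min\{1,\sqrt{n^3m^7/T}\}$, and play $\hat\pi$ in any remaining episodes. With probability at least $1-\delta$, the regret over $T$ episodes is*
$$O\Big(\sqrt{n^{10}k^7\,T}\;\log(2mHT)\,\log\frac{2m\log(2mHT)}\delta\Big).$$

All implied constants are absolute.

### 5.2 Proof Sketch

We state the supporting lemmas here and give complete proofs in the appendix. Lemmas 2–4 are in the setting of Theorem 1, with valid labels.

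**Lemma 2 (Certificate).** *If $\mathrm{Center}(\cdot,\tau)$ returns $\pi$, then every policy $\pi'$ satisfies*
$$\tau\big(J_\nu(\pi')-J_\nu(\pi)\big)+\frac12\sum\frac{x^{\pi'}(s,a)}{x^\pi(s,a)}\le m .$$

**Lemma 3 (Stepwise Ascent).** *A step of $\mathrm{Center}(\cdot,\tau)$ that promotes $j$ pairs raises $F_\tau$ by at least $j/(512bm)$.*

**Lemma 4 (Length and Quality of a Phase).** *(a) For $\tau\le m$, the call $\mathrm{Center}(\pi_0,\tau)$ makes at most $512bm^2(1+\Lambda)$ promotions. (b) Phase $i\ge1$ of $\mathrm{Path}$ makes at most $1024bm^2$ promotions. Each of its iterates, and each probe of an iterate, has value at least $J_\nu^*-8\cdot2^{-i}$.*

**Lemma 5 (Reliability of the Tests).** *Suppose that $\bar\pi$ visits each state of $\mathcal K$ with positive probability. Conditionally on the past, the $c$-th test fails with probability at most $\delta_c$.*

**Lemma 6 (Exploration With One Policy).** *As long as no test has failed:*

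*(a) An episode of $\bar\pi$ visits each state of $\mathcal K$ with probability at least $\xi$.*

*(b) In step 4 of Algorithm 2, every policy $\pi$ satisfies*
$$J_\mu^*-J_\mu(\pi)\le\frac\varepsilon2+\max_{\pi'}J^{\mathcal K}_\nu(\pi')-J_\nu^{\mathcal K}(\pi).$$

**Proof Sketch of Theorems 1 and 2.** Each promotion raises the potential by $\Omega(1/(bm))$. After $\tau$ is doubled, the previous certificate leaves room for an increase of only $2m$. Hence $O(bm^2)$ promotions halve the error.

With $\tau=0$, the certificate says that one policy dominates the occupancies of all policies up to a factor $2m$. This policy finds a new state whenever the known set can be left with appreciable probability. It also serves as the next roll-in policy. Since its guarantee is relative to the best policy, the losses do not compound as $\mathcal K$ grows. The restarts let us estimate occupancies to relative accuracy, and this yields the labels.

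## 6 Discussions

**Ratio constraints control the value where divergence constraints do not.** Consider one state with two actions. *Quit* ends the episode with no reward. *Stay* earns $1/H$ and continues with probability $1-1/H$. A policy that stays with probability $p$ has value $p/(p+H(1-p))$. Raising the quitting probability from $1/H$ to $2/H$ moves the policy by $O(1/H)$ in total variation and in KL divergence, yet the value falls from about $1/2$ to about $1/3$. The probability ratio registers this change as a factor of two.

**The factor $\log H$ is necessary for clipped updates.** In the same example, value $1/2$ requires $p/(1-p)\ge H$. An update with ratios in $[1/2,2]$ multiplies these odds by at most four. Any such method started at $\pi_0$ therefore needs at least $\log_4H$ updates.

**The iterates improve the potential, and not always the value.** Our policies are randomized and our labels refer to an augmented reward. Theorem 1 is therefore compatible with the lower bounds for policy iteration and ranking-based pivot rules [15–17, 24].

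## 7 Concluding Remarks

Horizon-free learning in terminating MDPs does not require a model. Binary labels and clipped updates suffice, with the memory of a table of action values.

Three questions remain. Our powers of $n$ and $k$ are far above those of model-based methods [3], so we improve on earlier model-free bounds only when $H$ is large compared with a polynomial in $nk$. We retain a factor $\log H$, which model-based methods can avoid for fixed horizons [4, 5]. Finally, we do not treat fixed-horizon problems whose optimal policies depend on the time step.

# Appendix

## A Proof of Lemma 1

Let $L_\pi=I-P_\pi$. By Assumption 1, $P_\pi$ has spectral radius below one. Hence $\det(I-tP_\pi)\neq0$ for $t\in[0,1]$, and so $\det L_\pi>0$. For a deterministic policy $\sigma$, put $\pi(\sigma)=\prod_s\pi(\sigma(s)|s)$.

Row $s$ of $L_\pi$ is the $\pi(\cdot|s)$-average of the vectors $\mathbf 1_s-P(\cdot|s,a)$. Since the determinant is linear in each row,
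$$\det L_\pi=\sum_\sigma\pi(\sigma)\det L_\sigma .$$
Let $L_\pi^{(s)}$ be $L_\pi$ with row $s$ replaced by $\nu^\top$. Cramer's rule for $d^\pi L_\pi=\nu^\top$ gives $d^\pi(s)\det L_\pi=\det L_\pi^{(s)}$. Expanding the other rows gives
$$x^\pi(s,a)\det L_\pi=\sum_{\sigma:\,\sigma(s)=a}\pi(\sigma)\det L_\sigma^{(s)}=\sum_\sigma\pi(\sigma)\det(L_\sigma)\,x^\sigma(s,a).$$
Therefore
$$x^\pi=\sum_\sigma p_\pi(\sigma)\,x^\sigma,\qquad p_\pi(\sigma)=\frac{\pi(\sigma)\det L_\sigma}{\det L_\pi}, \tag{4}$$
and $p_\pi$ is a probability distribution.

Let $t(\sigma)\in\{0,\dots,j\}$ be the number of pairs of $B$ used by $\sigma$. By (2), $p_{\pi'}(\sigma)$ is proportional to $p_\pi(\sigma)(1+\eta)^{t(\sigma)}$. Thus
$$x^{\pi'}=\frac{\sum_\sigma p_\pi(\sigma)(1+\eta)^{t(\sigma)}x^\sigma}{\sum_\sigma p_\pi(\sigma)(1+\eta)^{t(\sigma)}}.$$
The numerator lies between $x^\pi$ and $(1+\eta)^jx^\pi$, and the denominator lies between $1$ and $(1+\eta)^j$. This proves (a).

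If $(s,a)\in B$ and $x^\sigma(s,a)>0$, then $t(\sigma)\ge1$. That entry of the numerator is therefore at least $(1+\eta)x^\pi(s,a)$, which proves (b).

For (c), apply (1). A state that does not occur in $B$ contributes zero. For $(s,a)\in B$,
$$\sum_{a'}\pi'(a'|s)A_g^\pi(s,a')=\frac{\eta\,\pi(a|s)A_g^\pi(s,a)}{1+\eta\,\pi(a|s)}=\frac\eta{1+\eta}\,\pi'(a|s)A_g^\pi(s,a).$$
Multiplying by $d^{\pi'}(s)$ and summing over $B$ gives (c). ∎

## B Proof of Theorem 1 and Its Supporting Lemmas

In this section, write $x=x^\pi$, $x'=x^{\pi'}$, $z=x'/x$, $J=J_\nu(\pi)$ and $J'=J_\nu(\pi')$. There are at most $m$ pairs.

### B.1 Proof of Lemma 2

At termination, $M_\tau^\pi\le1/2$ everywhere. By (1) with $g=\tau r+1/x$,
$$\tau(J'-J)+\sum(z-1)=\langle g,x'-x\rangle=\sum z\,M_\tau^\pi\le\frac12\sum z .$$
Rearranging proves the lemma. ∎

### B.2 Proof of Lemma 3

Let $\pi'$ be the next iterate, and note that $j\eta\le1/(32m)$. Each pair of $B$ has $M_\tau^\pi\ge1/8$, and in particular $A_g^\pi>0$. Parts (b) and (c) of Lemma 1 give
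$$\langle g,x'-x\rangle\ge\frac{\eta}{(1+\eta)^j}\sum_{(s,a)\in B}M^\pi_\tau(s,a)\ge\frac{j\eta}8e^{-j\eta}\ge\frac{3j\eta}{32}.$$
Let $w=\log z$. By Lemma 1(a), $|w|\le j\eta\le1$, so $e^w-1-w\le w^2$ in every entry. Hence
$$F_\tau(\pi')-F_\tau(\pi)=\langle g,x'-x\rangle-\sum(e^w-1-w)\ge\frac{3j\eta}{32}-m(j\eta)^2\ge\frac{j\eta}{16}.$$
The last expression equals $j/(512bm)$. ∎

### B.3 Proof of Lemma 4

(a) Values lie in $[0,1]$, so $F_\tau(\pi')-F_\tau(\pi_0)\le\tau+m\Lambda\le m(1+\Lambda)$ for every iterate $\pi'$. Now apply Lemma 3.

(b) Let $\tau=2^im$, and let $\pi$ be the output of phase $i-1$. Lemma 2 at the parameter $\tau/2$ gives, for every $\pi'$,
$$\frac\tau2(J'-J)+\frac12\sum z\le m. \tag{5}$$
In particular, $J_\nu^*-J\le2m/\tau$. Since $\log z\le z/2$ for $z>0$, every iterate $\pi'$ of phase $i$ satisfies
$$F_\tau(\pi')-F_\tau(\pi)\le\tau(J'-J)+\frac12\sum z\le\frac\tau2(J'-J)+m\le2m, \tag{6}$$
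where the last two steps use (5). Lemma 3 now bounds the number of promotions by $1024bm^2$.

The left side of (6) is nonnegative, so $J-J'\le2m/\tau$. Thus $J^*_\nu-J'\le4m/\tau=4\cdot2^{-i}$.

Finally, let $\pi^*$ be optimal from every state. By (1), the suboptimality of any policy is the inner product of its occupancy with the nonnegative vector $-A_r^{\pi^*}$. By Lemma 1(a), passing to a probe at most doubles each occupancy, and so at most doubles the suboptimality. ∎

### B.4 Proof of Theorem 1

Summing Lemma 4 over the phases bounds the number of promotions. Lemma 2 with $\tau=2^Rm$ gives the accuracy.

The first bound on $\Lambda$ follows from $x^\pi(s,a)\le H$ and $x^{\pi_0}(s,a)\ge\nu(s)/k$.

For the second, order the states, and let $D_i$ be the $i$-th leading principal minor of $L_\pi$, with $D_0=1$. By Cramer's rule, $D_{i-1}/D_i$ is the expected number of visits to state $i$, starting there, before leaving the first $i$ states. This number lies in $[1,H]$, so $H^{-n}\le\det L_\pi\le1$ for every $\pi$. In (4) we therefore have $p_{\pi_0}(\sigma)\ge(kH)^{-n}$, and so $x^\sigma\le(kH)^nx^{\pi_0}$ for all $\sigma$. Each $x^\pi$ is a convex combination of the $x^\sigma$ and obeys the same bound. ∎

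## C Proof of Theorem 2 and Its Supporting Lemmas

In this section, occupancies refer to $(\mathcal M_{\mathcal K},\nu)$, and inner products over states run over $\mathcal K$. For $f:\mathcal K\to[0,1]$, equation (3) gives
$$|\langle\nu,f\rangle-\langle\mu,f\rangle|=\Big|\zeta\sum_{s\in\mathcal K}f(s)-|\mathcal K|\zeta\langle\mu,f\rangle\Big|\le\xi, \tag{7}$$
because both terms of the difference lie in $[0,\xi]$.

### C.1 Proof of Lemma 5

**Escape test.** Let $N$ be the number of episodes. By the multiplicative Chernoff bounds, a state with $e^\pi(s)<\alpha$ is accepted with probability at most $\exp(-N\alpha/3)$. A state with $e^\pi(s)\ge4\alpha$ is rejected with probability at most $\exp(-N\alpha/2)$. A union bound over states gives the claim.

**The quantity estimated by a label test.** Let $x^+$ and $d^+$ be the occupancies of the probe, and put
$$D=\langle g,x^+-x^\pi\rangle=\tau\big(J_\nu^{\mathcal K}(\pi^+)-J_\nu^{\mathcal K}(\pi)\big)+\sum\Big(\frac{x^+}{x^\pi}-1\Big).$$
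Lemma 1 with $j=\eta=1$ gives
$$x^+\le2x^\pi,\qquad x^+(s,a)\ge x^\pi(s,a),\qquad D=\tfrac12x^+(s,a)A_g^\pi(s,a).$$
Hence $D=\kappa M^\pi_\tau(s,a)$ for some $\kappa\in[1/2,1]$.

Suppose that $\hat d>0$ and $|\hat D-D|<1/16$. A vote $+1$ then implies $D>1/8$, so $M^\pi_\tau(s,a)>1/8$. A vote $-1$ implies $D<1/4$, so $M^\pi_\tau(s,a)<1/2$. In both cases the vote is valid.

**Second moments.** Let $r_0,r_1,\dots\in[0,1]$ be the recorded rewards of an episode. Given the history up to the end of any step, the expected later reward is at most one. Therefore
$$\mathbb E\Big(\sum_tr_t\Big)^2=\mathbb E\sum_tr_t^2+2\,\mathbb E\sum_tr_t\sum_{t'>t}r_{t'}\le3\,\mathbb E\sum_tr_t\le3 .$$

A restarted episode visits $u\in\mathcal K$ with some probability $q\ge\zeta$. Given a visit, the number of visits is geometric with mean $G=G^\pi(u,u)$. The count thus has mean $d^\pi(u)=qG$, and its second moment is at most $2qG^2\le2d^\pi(u)^2/\zeta$. The same holds for $\pi^+$. The relative errors
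$$\Delta_u=\frac{\hat d(u)}{d^\pi(u)}-1,\qquad \Delta_u^+=\frac{\hat d^+(u)}{d^+(u)}-1$$
therefore have mean zero and variance at most $2/(N_2\zeta)$.

**One vote.** Define
$$Z=\tau\big|\hat J-J^{\mathcal K}_\mu(\pi)\big|+\tau\big|\hat J^+-J^{\mathcal K}_\mu(\pi^+)\big|+4k\sum_{u\in\mathcal K}\big(|\Delta_u|+|\Delta^+_u|\big).$$
Then
$$\mathbb EZ\le2\tau\sqrt{3/N_1}+8m\sqrt{2/(N_2\zeta)}\le\frac1{128},$$
where the first term is absent if $\tau=0$. By Markov's inequality, $Z<1/32$ with probability at least $3/4$.

On this event, $|\Delta_u|\le1/2$ for all $u$, so $\hat d>0$. The estimated ratio at $(u,a')$ has error
$$\frac{x^+(u,a')}{x^\pi(u,a')}\cdot\frac{|\Delta_u^+-\Delta_u|}{1+\Delta_u}\le4\big(|\Delta_u|+|\Delta_u^+|\big).$$
With (7), this gives $|\hat D-D|\le Z+2\tau\xi$. Since $\tau\le2^Rm\le4m/\varepsilon$, we have $2\tau\xi\le8/(500mn)<1/32$. So each vote is valid with probability at least $3/4$.

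**The majority.** By Hoeffding's inequality, more than half of the $\lceil8\log(1/\delta_c)\rceil$ votes are valid, except with probability $\delta_c$. In that case the returned label agrees with a valid vote. ∎

### C.2 Proof of Lemma 6

Let $\pi$ be the output of step 2. Lemma 2 with $\tau=0$ gives
$$x^{\pi'}\le2m\,x^\pi\qquad\text{for every policy }\pi'. \tag{8}$$

**From occupancies to hitting probabilities.** For $s\in\mathcal K$, let $h_s^{\pi'}(u)$ be the probability that $\pi'$, started at $u$, visits $s$ in $\mathcal M_{\mathcal K}$.

Consider the history-dependent policy that follows $\pi'$ until it first visits $s$, and follows $\pi$ from then on. Its expected number of visits to $s$ is $\langle\nu,h_s^{\pi'}\rangle G^\pi(s,s)$. Some stationary policy maximizes the expected number of visits to $s$, by the fact recalled in Section 2. So (8) yields
$$\langle\nu,h_s^{\pi'}\rangle G^\pi(s,s)\le2m\,d^\pi(s)=2m\langle\nu,h_s^\pi\rangle G^\pi(s,s).$$
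Dividing by $G^\pi(s,s)$ gives
$$\langle\nu,h_s^{\pi'}\rangle\le2m\langle\nu,h_s^\pi\rangle. \tag{9}$$

**Part (a).** We show by induction that every $s\in\mathcal K$ satisfies
$$\max_{\pi'}\langle\mu,h_s^{\pi'}\rangle\ge\alpha\qquad\text{and}\qquad\langle\mu,h_s^{\bar\pi}\rangle\ge\xi. \tag{10}$$
This is vacuous for $\mathcal K=\emptyset$. Suppose that it holds, and that step 3 adds a state and makes $\pi$ the roll-in policy.

For an old state $s$, the bounds (7), (9) and (10) give
$$\langle\mu,h_s^\pi\rangle\ge\frac{\alpha-\xi}{2m}-\xi=\frac{(5m-1)\xi}{2m}-\xi\ge\xi .$$
Enlarging $\mathcal K$ cannot decrease the probabilities in (10), so both inequalities persist for $s$.

For the new state $s$, the policy $\pi$ reaches it before leaving the enlarged set with probability $e^\pi(s)\ge\alpha\ge\xi$. This completes the induction, and (a) follows.

**Part (b).** Let $\pi$ be the last output of step 2. Let $e(\pi')=\sum_{s\notin\mathcal K}e^{\pi'}(s)$ be the escape probability from $\mu$, and let $E^{\pi'}(u)$ be the escape probability from $u\in\mathcal K$. Then
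$$e(\pi')=\mu(\mathcal S\setminus\mathcal K)+\langle\mu,E^{\pi'}\rangle,\qquad \langle\nu,E^{\pi'}\rangle=\sum x^{\pi'}(u,a)\,P(\mathcal S\setminus\mathcal K\,|\,u,a).$$
The last escape test accepted no state, so $e(\pi)\le4n\alpha<1$. In particular, $\mathcal K\ne\emptyset$. By (7) and (8), every $\pi'$ satisfies
$$e(\pi')\le2m\,e(\pi)+(2m+1)\xi\le8mn\alpha+(2m+1)\xi .$$

Let $\pi^*$ be optimal in the real MDP. Its expected reward after an escape is at most one, so $J_\mu^*\le J_\mu^{\mathcal K}(\pi^*)+e(\pi^*)$. Rewards are nonnegative, so $J_\mu(\pi'')\ge J^{\mathcal K}_\mu(\pi'')$ for any policy $\pi''$. Two applications of (7) now give
$$J_\mu^*-J_\mu(\pi'')\le J_\nu^{\mathcal K}(\pi^*)-J_\nu^{\mathcal K}(\pi'')+8mn\alpha+(2m+3)\xi .$$
The last two terms sum to at most $0.08\,\varepsilon+\alpha\le\varepsilon/2$. ∎

### C.3 Proof of Theorem 2

**Correctness.** By Lemmas 5 and 6(a), the $c$-th test is the first to fail with probability at most $\delta_c$. Since $\sum_c\delta_c<\delta/2$, no test fails with probability at least $1-\delta/2$. On this event, Theorem 1 and Lemma 6(b) give $J^*_\mu-J_\mu(\hat\pi)\le\varepsilon/2+2^{-R}\le\varepsilon$.

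**Number of tests.** The following counts hold deterministically up to the first failure. Since $\nu\ge\zeta=\varepsilon/(500m^2n^2)$ on $\mathcal K$, we have $\Lambda=O(\ell)$. Also $R=O(\ell)$, and step 2 is executed at most $n+1$ times.

Each round of $\mathrm{Center}$ uses at most $m$ label tests. By Lemma 4, a call started at $\pi_0$ uses $O(m^3\ell)$ tests, and a phase $i\ge1$ uses $O(m^3)$. There are thus $O(nm^3\ell)$ tests in total, and each label test has $O(\lambda)$ votes.

**Number of episodes requested.** Put $W=n^3m^7\ell\lambda/\varepsilon$.

- Since $N_2=O(m^4n^2/\varepsilon)$, the number of restarted episodes is at most a deterministic integer $W_0=O(W)$.
- The escape tests use $O(n^2m\lambda/\varepsilon)=O(W)$ ordinary episodes.
- The return estimates in phase $0$ use $O(m^5\ell\lambda)=O(W)$ ordinary episodes.
- The return estimates in phase $i\ge1$ use $O(m^5\lambda4^i)$ ordinary episodes. These sum to $O(m^5\lambda/\varepsilon^2)$.

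**Cost of restarts.** Let $Y_t$ be the number of real episodes consumed by the $t$-th restarted episode. Set $Y_t=0$ if there is no such episode, or if an earlier test has failed.

A roll-in is needed with probability $p=|\mathcal K|\zeta\le\xi$. By Lemma 6(a), its number of attempts is stochastically dominated by a geometric variable $\Gamma$ with success probability $\xi$. With $\beta=1+\xi/2$,
$$\mathbb E\beta^\Gamma=\frac{\xi\beta}{1-(1-\xi)\beta}=\frac{2+\xi}{1+\xi}\le2 .$$
Hence
$$\mathbb E[\beta^{Y_t}\mid\text{past}]\le(1-p)\beta+2p\le1+\tfrac32\xi\le\beta^3 .$$
Since $\log\beta\ge\xi/4$, Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\sum_{t\le W_0}Y_t\le3W_0+4\xi^{-1}\log(2/\delta)=O(W).$$
A union bound over this event and the success of all tests completes the proof. ∎

## D Proof of Corollary 1

If $T\le n^3m^7$, the regret is at most $T\le\sqrt{n^3m^7T}$.

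Otherwise, work on the event of Appendix C.3, and divide the episodes into three groups.

1. An episode used for a return estimate in phase $i\ge1$ runs an iterate or a probe. By Lemmas 4(b) and 6(b), its regret is at most $\varepsilon/2+8\cdot2^{-i}$. There are $O(m^5\lambda4^i)$ such episodes.
2. Algorithm 2 uses $O(W)$ other episodes, each with regret at most one.
3. Each episode of $\hat\pi$ has regret at most $\varepsilon$.

Whether or not Algorithm 2 finishes within $T$ episodes, the regret is therefore at most
$$\varepsilon T+O(W)+\sum_{i=1}^RO(m^5\lambda2^i)=O\Big(\varepsilon T+\frac{n^3m^7\ell\lambda}\varepsilon\Big).$$
Substituting $\varepsilon=\sqrt{n^3m^7/T}$, and using $\ell\le\log(2mHT)$ and $n^3m^7=n^{10}k^7$, gives the stated bound. ∎

## E Supplementary Related Works

**Interior-Point Methods.** The potential $F_\tau$, the doubling of $\tau$ and the form of the certificate come from barrier methods [25], which have been applied to MDPs with a known model [26]. Linear programming is now known to be strongly polynomial; see [27], which improves the first such algorithm, due to OpenAI. These algorithms operate on the transition matrix, and Theorem 1 makes no claim to beat their running times. Its contribution is that single-action policy updates, chosen from noisy labels, can replace Newton steps.

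**Multiplicative Perturbation Bounds.** Determinant expansions such as (4), and the resulting entrywise bounds, are classical for Markov chains [23]. Related bounds are used in [4, 5] to compare an estimated kernel with the true one. We apply them to changes of the policy.

**Exploration.** Exploring by maximizing a concave function of the occupancy appears in [28], and with a logarithmic objective in [29]. The coverage bound (8) is an approximate form of the Kiefer–Wolfowitz condition [30]. Growing a set of known states is due to Kearns and Singh [31], and rolling in with a policy cover is used in PC-PG [32]. Our cover is a single stationary policy, which keeps the memory at $O(nk)$.

**Policy Improvement as Classification.** The hinge loss view of clipping, and exponentiated updates on batches with distinct states, are taken from Huang et al. [18], who use them to study the convergence of PPO-Clip. The term "promotion" comes from the Winnow algorithm [33].
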